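# The optimal dimension-free rate for bounded strongly monotone variational inequalities in worst-case norms is $M^2/(\mu\log N)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study variational inequalities on compact convex sets whose operator is bounded by $M$ and $\mu$-strongly monotone with respect to an arbitrary norm. Only evaluations of the operator at feasible points are counted. In the Euclidean norm, and in the known relative version of these conditions, a weak $\varepsilon$-solution costs $O(K)$ evaluations, where $K=M^2/(\mu\varepsilon)$. We prove that, in the worst case over dimensions, norms and feasible sets, the cost is $2^{\Theta(K)}$ for large $K$. The upper bound is attained by a deterministic cutting-plane method that uses no prox-function. The lower bound holds for randomized methods and continuous operators, for a specially constructed norm and polytope whose dimension is polynomial in the number of evaluations. If the operator comes from convex minimization, or from a convex-concave saddle point problem on a product set, the same method needs only $O(K^2)$ evaluations in every norm.

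## 1. Introduction and problem statement

For large-scale problems, the useful guarantees for first-order methods are those that do not involve the dimension. A basic example is the rate $O(M^2/(\mu N))$ of the subgradient method for $M$-Lipschitz, $\mu$-strongly convex functions in the Euclidean norm [2]. Here $N$ is the number of oracle calls. Relative strong convexity [3] and relative Lipschitz continuity [4] carry this rate to other geometries, by replacing the squared distance with the Bregman divergence $V$ of a differentiable convex prox-function.

Stonyakin, Titov, Makarenko and Alkousa [1, Theorem 1] extended the rate to variational inequalities. They assume that, for all feasible $x,y$,
$$\langle g(x),x-y\rangle\le M\sqrt{2V(y,x)},\qquad \langle g(x)-g(y),x-y\rangle\ge\mu\big(V(x,y)+V(y,x)\big).\tag{1}$$
Under (1), $N$ steps of mirror descent give a weak gap of at most $2M^2/(\mu(N+1))$. So general operators are no harder than gradients once a suitable prox-function is given.

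We ask how much of this conclusion is due to strong monotonicity and how much to the prox-function. A strongly convex objective is itself a convex function adapted to the geometry of its problem. A strongly monotone operator comes with no such function. It is not even clear that boundedness and strong monotonicity in a norm imply any dimension-free bound.

We determine the answer up to absolute constants in the exponent. Let $K=M^2/(\mu\varepsilon)$, and let $\mathcal N$ be the number of oracle calls needed in the worst case over dimensions, norms and compact convex feasible sets (Definition 2). There is an absolute constant $c>0$ such that, for all sufficiently large $K$,
$$2^{cK}\le\mathcal N\le2^{264K}.\tag{2}$$
Equivalently, the optimal dimension-free rate is of order $M^2/(\mu\log N)$. For minimization, and for saddle point problems on product sets, $32K^2+1$ calls suffice in every norm. Thus the passage from these problems to variational inequalities, which is free under (1), can cost an exponential factor without it. To our knowledge, neither a dimension-free upper bound nor a lower bound superpolynomial in $K$ has been published for this class.

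Several earlier results are close to this question. Srebro, Sridharan and Tewari [6] showed that mirror descent with a suitable prox-function is nearly optimal for a broad class of online convex problems. Vyas and Bullins [7] replaced the prox-function with a monotone operator. Their bounds contain additional error terms caused by its circulation. Shugart and Altschuler [8] showed that unconstrained quadratic saddle point problems admit strictly better rates than the corresponding variational inequalities. Methods that retain all cuts have recently improved on mirror descent in mismatched geometries [9, 10], and [10] bounds the complexity of minimization by a tree-type dimension.

Our method combines the deep cuts used in [9] with accuracy certificates [15] and with the idea behind Littlestone's optimal learning algorithm [11]. The connection between trees, martingales and uniform convexity is classical [12, 14]. A related recent result is that nontrivial Markov type forces superreflexivity [17]. The lower bound uses a norm in the spirit of James's tree space [13], nearly orthogonal vectors [16], and the max-type functions of Nemirovsky and Yudin [5]. The new ingredients are a logarithmic martingale inequality for strongly monotone operators (Lemma 2) and an operator showing that the logarithm is sharp (Lemma 3).

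Section 2 describes the method and proves the upper bound in (2). Section 3 proves the lower bound and derives a consequence for conditions (1). Section 4 treats saddle point problems.

Let $\|\cdot\|$ be a norm on $\mathbb R^n$ with dual norm $\|\cdot\|_*$. Let $Q\subset\mathbb R^n$ be nonempty, compact and convex, and let $g:Q\to\mathbb R^n$. We seek an *$\varepsilon$-solution*, that is, a point $\hat x\in Q$ with
$$\operatorname{Gap}(\hat x):=\sup_{x\in Q}\langle g(x),\hat x-x\rangle\le\varepsilon .$$

**Definition 1.** The operator $g$ is *$M$-bounded and $\mu$-strongly monotone* if, for all $x,y\in Q$,
$$\|g(x)\|_*\le M,\qquad\langle g(x)-g(y),x-y\rangle\ge\mu\|x-y\|^2.\tag{3}$$

**Remark 1.** Conditions (3) imply $\operatorname{diam}Q\le2M/\mu$. In the Euclidean norm they imply (1) with $V(x,y)=\frac12\|x-y\|_2^2$.

**Definition 2.** A *method* knows $Q$, the norm, $M$, $\mu$ and $\varepsilon$. It evaluates $g$ at adaptively chosen points of $Q$ and returns a point of $Q$. It may be randomized, and all other computation is free. We write $\mathcal N$ for the least $N$ with the following property: for every $n$, norm and $Q$, some method with at most $N$ evaluations returns an $\varepsilon$-solution with probability at least $1/2$ for every $g$ satisfying (3).

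Below, $c$ and $C$ denote positive absolute constants that may change from line to line.

## 2. A cutting-plane method for variational inequalities with strongly monotone and bounded operators

Let $\sigma_1,\sigma_2,\dots$ be independent uniform signs. A *$\rho$-tree of depth $T$* in a set $G$ is a $G$-valued martingale
$$X_t=X_{t-1}+\sigma_tv_t(\sigma_1,\dots,\sigma_{t-1}),\qquad\|v_t\|\ge\rho,\quad t=1,\dots,T,$$
whose *root* $X_0$ is deterministic. A single point is a tree of depth $0$. Let $\operatorname{rk}_\rho(G)$ be the supremum of the depths of $\rho$-trees in $G$.

> **Algorithm 1.** Cuts at the roots of deepest trees.
>
> **Input:** $\varepsilon>0$, $M>0$. Put $\rho=\varepsilon/(2M)$ and $G_1=Q$.
>
> 1. For $k=1,2,\dots$, while $G_k\ne\emptyset$, let $x_k$ be the root of a deepest $\rho$-tree in $G_k$. Evaluate $g(x_k)$ and put
> $$G_{k+1}=\{x\in G_k:\langle g(x_k),x_k-x\rangle\ge\varepsilon\}.$$
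> 2. When $G_{N+1}=\emptyset$, find a probability vector $\lambda$ such that
> $$\max_{x\in Q}\sum_{k=1}^N\lambda_k\langle g(x_k),x_k-x\rangle\le\varepsilon.\tag{4}$$
>
> **Output:** $\hat x=\sum_k\lambda_kx_k$.

**Lemma 1.** *Let $g$ satisfy (3), and suppose that $\operatorname{rk}_\rho(Q)<\infty$. Then Algorithm 1 returns an $\varepsilon$-solution after at most $\operatorname{rk}_\rho(Q)+1$ evaluations.*

*Proof.* Suppose that $G_{k+1}$ contains a $\rho$-tree of depth $\operatorname{rk}_\rho(G_k)$ with root $x'$. The cut gives $\|x_k-x'\|\ge\varepsilon/M=2\rho$. Join this tree and the tree rooted at $x_k$ by the new root $(x_k+x')/2$. The result is a deeper $\rho$-tree in the convex set $G_k$, which is impossible. Hence the rank decreases at every step, and $G_{N+1}=\emptyset$ for some $N\le\operatorname{rk}_\rho(Q)+1$.

Then $\max_{x\in Q}\min_k\langle g(x_k),x_k-x\rangle<\varepsilon$, and the minimax theorem gives (4). By monotonicity, for every $x\in Q$,
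$$\langle g(x),\hat x-x\rangle\le\sum_k\lambda_k\langle g(x_k),x_k-x\rangle\le\varepsilon.\qquad\square$$

It remains to bound the rank using only the operator. All martingales below are defined on finite probability spaces, and $\mathbb E_t$ is the conditional expectation at time $t$. We write $\|Z\|_{L^2}=(\mathbb E\|Z\|^2)^{1/2}$.

**Lemma 2.** *Let $g$ satisfy (3). Let $X_1,\dots,X_{2^b}$ be a $Q$-valued martingale with $\|X_{t+1}-X_t\|_{L^2}\ge\rho$ for all $t$, and let $\bar X$ be the average of its terms. Then*
$$\mathbb E\langle g(\bar X),X_{2^b}-\bar X\rangle\ge\frac{\mu\rho^2}{16}\,b.\tag{5}$$

*Proof.* Put $\kappa=\mu\rho^2/16$. We prove a stronger statement by induction on $b$. For every $\tau\in(0,1]$ and every $Q$-valued $Y$ measurable at time $1$,
$$\mathbb E\langle g(Z),X_{2^b}-\bar X\rangle\ge\tau\kappa b,\qquad\text{where }Z=(1-\tau)Y+\tau\bar X.\tag{6}$$
For $b=0$ both sides vanish.

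Let $b\ge1$ and $j=2^{b-1}$. Let $\bar X'$ and $\bar X''$ be the averages over the first and second halves of the martingale, and put $\Delta=\bar X''-\bar X'$. Then
$$X_{2^b}-\bar X=(X_{2^b}-\bar X'')+\tfrac12\Delta.$$
We have $Z=(1-\frac\tau2)Y'+\frac\tau2\bar X''$, where $Y'$ is a convex combination of $Y$ and $\bar X'$. The induction hypothesis for the second half gives
$$\mathbb E\langle g(Z),X_{2^b}-\bar X''\rangle\ge\tfrac\tau2\kappa(b-1).\tag{7}$$

Next, put $Z'=(1-\tau)Y+\tau\bar X'$. Since $Z-Z'=\frac\tau2\Delta$, strong monotonicity gives
$$\langle g(Z),\Delta\rangle\ge\langle g(Z'),\Delta\rangle+\tfrac{\mu\tau}2\|\Delta\|^2.$$
The point $Z'$ is measurable at time $j$, and $\mathbb E_j\Delta=X_j-\bar X'$. The induction hypothesis for the first half therefore gives $\mathbb E\langle g(Z'),\Delta\rangle\ge\tau\kappa(b-1)$. Moreover, $X_{j+1}-X_j=\mathbb E_{j+1}\Delta-\mathbb E_j\Delta$, so $\|\Delta\|_{L^2}\ge\rho/2$. Thus
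$$\tfrac12\,\mathbb E\langle g(Z),\Delta\rangle\ge\tfrac\tau2\kappa(b-1)+\tau\kappa.$$
Adding (7) proves (6). $\square$

By Jensen's inequality, $\|X_{2^b}-X_t\|_{L^2}\le2\|X_{2^b}-X_1\|_{L^2}$ for every $t$. So the left side of (5) is at most $2M\|X_{2^b}-X_1\|_{L^2}$, and
$$\|X_{2^b}-X_1\|_{L^2}\ge2\rho\qquad\text{whenever }b\ge\frac{64M}{\mu\rho}.$$
For such $b$, take a martingale with $T$ steps of $L^2$-size at least $\rho$ and keep every $(2^b-1)$-th term. The result is a martingale with at least $\lfloor T/2^b\rfloor$ steps of $L^2$-size at least $2\rho$.

Apply this successively with $\rho_i=2^i\rho$, for all $i\ge0$ such that $\rho_i\le2M/\mu$, taking
$$b_i=\Big\lceil\frac{64M}{\mu\rho_i}\Big\rceil\le\frac{66M}{\mu\rho_i}.$$
If $T\ge\prod_i2^{b_i}$, we end with a step of size greater than $2M/\mu$, contrary to Remark 1. Hence
$$\operatorname{rk}_\rho(Q)+1\le\prod_i2^{b_i}\le2^{132M/(\mu\rho)}.$$
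With $\rho=\varepsilon/(2M)$, Lemma 1 now yields the following result.

**Theorem 1.** *Let $g$ be $M$-bounded and $\mu$-strongly monotone on a compact convex set, with respect to any norm on $\mathbb R^n$. Then Algorithm 1 returns an $\varepsilon$-solution after at most $2^{264K}$ evaluations of $g$, where $K=M^2/(\mu\varepsilon)$.*

**Remark 2.** Theorem 1 concerns oracle calls only. We do not claim that the points $x_k$ can be computed efficiently.

## 3. A lower complexity bound for variational inequalities with strongly monotone and bounded operators

We now show that the exponent in Theorem 1 has the right order. We first construct a $1$-strongly monotone operator with bound $O(\log T)$ on measures on a tree of depth $T$. We then transfer it to dimension polynomial in $T$. Finally, we add a gradient that reveals a hidden branch of the tree one level at a time.

Let $m\ge1$ and $T=2^m$. Let $\mathcal T$ be the complete $k$-ary rooted tree with levels $0,\dots,T$. Write $|\nu|$ for the level of a node $\nu$ and $\mathcal T(\nu)$ for its subtree. We identify $U\in\mathbb R^{\mathcal T}$ with the signed measure on the nodes for which $U(\mathcal T(\nu))=U_\nu$. The nonnegative measures of mass at most $1$ form the convex set
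$$\mathcal Y=\Big\{y\ge0:\ y_{\rm root}\le1,\ \sum_{\nu'\text{ child of }\nu}y_{\nu'}\le y_\nu\text{ for all }\nu\Big\}.$$

A *region* is a set $\mathcal T(\nu)$, or a set $\mathcal T(\nu)\setminus\mathcal T(\nu')$ with $\nu'$ a proper descendant of $\nu$. We call $\nu$ its *top* and $\nu'$ its *bottom*. Put
$$\|U\|_{(s)}^2=\max\sum_jU(E_j)^2,$$
where the maximum is over families of at most $s$ pairwise disjoint regions. Let $\|U\|_{\rm var}$ be the same quantity with no restriction on the number of regions. The pairing $\langle J,U\rangle$ means $\sum_\nu J_\nu U_\nu$.

**Lemma 3.** *There is a continuous map $J:\mathcal Y\to\mathbb R^{\mathcal T}$ such that:*

*(i) $J_\nu(y)=0$ whenever $y_\nu=0$;*

*(ii) $|\langle J(y),U\rangle|\le Cm\|U\|_{(s)}$ for all $U$, if $y$ has at most $s$ nonzero coordinates;*

*(iii) $\langle J(y)-J(y'),y-y'\rangle\ge\|y-y'\|_{\rm var}^2$ for all $y,y'\in\mathcal Y$.*

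*Proof.* It suffices to prove (iii) with a factor $c$ on the right and then rescale $J$.

**Step 1: construction.** For $0\le b\le m$, let $\mathcal T_b$ be the set of nodes $\nu$ with $y_\nu>0$ whose level is divisible by $2^b$. For $\nu\in\mathcal T_b$, let $\nu^+$ be a descendant $2^b$ levels below $\nu$ with the largest value of $y$. If $\nu$ is a leaf, $\nu^+$ is a dummy node at which all vectors vanish. Call the path from $\nu$ to $\nu^+$ a *$b$-link*, and associate with it
$$r=\frac{y_{\nu^+}}{y_\nu},\qquad\delta=y_\nu-y_{\nu^+},\qquad\varphi=y_\nu(2r-1)_+^2.$$

To a link with $r>1/2$ we attach linear forms $\ell(y)$ with weights $c_\ell$:

- The form $\delta$ has weight $1$.
- If $b\ge1$, then for each $q\in\{1,2,4,\dots\}$ dividing $b$, cut the link into $2^q$ pieces of equal length. For a piece running from $\alpha$ to $\beta$, take the following three forms, each with weight $\sqrt q$:
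$$\ell_1=(y_\alpha-y_\beta)-(y_\nu-y_\alpha)-(y_\beta-y_{\nu^+}),$$
$$\ell_2=\ell_1-(y_\nu-y_\alpha),\qquad\ell_3=\ell_1-(y_\beta-y_{\nu^+}).$$

Every form is at most $\delta$. The three forms of a piece are all positive if $y_\alpha-y_\beta>\frac23\delta$. None is positive unless $y_\alpha-y_\beta>\frac12\delta$, and for each $q$ this holds for at most one piece. So the positive forms have total weight at most $\Lambda_b=1+3\sum_q\sqrt q$, with $\Lambda_0=1$. Each $q$ divides at most $m/q$ of the numbers $1,\dots,m$. Hence
$$\sum_{b=0}^m\Lambda_b\le Cm.\tag{8}$$

Put $\psi=y_\nu^{-1/2}\sum_\ell c_\ell\,\ell(y)_+^{3/2}$, and define $J$ by
$$\langle J(y),U\rangle=\sum_{b=0}^m\sum_{\nu\in\mathcal T_b}\Big[4\Lambda_b(2+r)\delta\,U_\nu+\big(\varphi\dot\psi-\psi\dot\varphi\big)\Big].\tag{9}$$
Dots denote derivatives in the direction $U$ with the link held fixed. The term $\varphi\dot\psi-\psi\dot\varphi$ is taken to be zero when $r\le1/2$.

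The node $\nu^+$ is unique when $r>1/2$. Both $\varphi$ and $\dot\varphi$ vanish at $r=1/2$, and the whole summand tends to zero as $y_\nu\to0$. Thus $J$ is continuous. Only nodes with positive $y$ contribute a coordinate of $U$ to (9), which proves (i).

**Step 2: proof of (ii).** For $r>1/2$, direct differentiation gives
$$|\dot\varphi|\le3|U_\nu|+4|U_\nu-U_{\nu^+}|,\qquad
|\dot\psi|\le\sum_{\ell(y)>0}c_\ell\Big(\tfrac32\sqrt{\delta/y_\nu}\,|\ell(U)|+\tfrac{\delta}{y_\nu}|U_\nu|\Big).$$
Also $\varphi\le y_\nu$ and $\psi\le\Lambda_b\delta$. Each $\ell(U)$ is a bounded combination of the $U$-measures of at most three regions inside $\mathcal T(\nu)\setminus\mathcal T(\nu^+)$. So the absolute value of a summand in (9) is at most
$$C\Lambda_b\big(\delta|U_\nu|+\sqrt{y_\nu\delta}\,|U(E_\nu)|\big)$$
for some region $E_\nu\subset\mathcal T(\nu)\setminus\mathcal T(\nu^+)$. The second term is present only if $r>1/2$.

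Fix $b$. For $\tau\in(0,1]$, the nodes $\nu\in\mathcal T_b$ with $y_{\nu^+}<\tau\le y_\nu$ have disjoint subtrees. There are at most $\min\{s,1/\tau\}$ of them. Therefore
$$\sum_\nu\delta|U_\nu|=\int_0^1\sum_{\nu:\ y_{\nu^+}<\tau\le y_\nu}|U_\nu|\,d\tau\le\|U\|_{(s)}\int_0^1\frac{d\tau}{\sqrt\tau}=2\|U\|_{(s)}.$$

For the second term, group the nodes by the condition $y_\nu\in(\tau/2,\tau]$, where $\tau=1,\frac12,\frac14,\dots$. If a proper descendant of $\nu$ is in the same group, it carries more than half of $y_\nu$, so it lies in $\mathcal T(\nu^+)$. Hence the regions $\mathcal T(\nu)\setminus\mathcal T(\nu^+)$ of one group are disjoint, and their masses $\delta$ sum to at most $1$. By the Cauchy–Schwarz inequality, the group contributes at most $\sqrt\tau\,\|U\|_{(s)}$. Summing over $\tau$ and using (8) proves (ii).

**Step 3: the derivative along a segment.** Let $y(t)=y'+tU$, $0\le t\le1$, be a segment in $\mathcal Y$. Consider the finitely many linear forms $y_\nu$, $y_\nu-y_{\nu'}$, $2y_{\nu'}-y_\nu$ and $\ell$, over all nodes and all possible links. For all but finitely many $t$, each of them is either nonzero at $y(t)$ or zero on the whole segment.

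Fix such a $t$ and write $y=y(t)$. Near $t$ the links can be kept fixed, and (9) is smooth in $t$. Moreover,
$$y_\nu=0\ \Rightarrow\ U_\nu=0,\qquad\quad y_\nu=y_{\nu'}\ \Rightarrow\ U_\nu=U_{\nu'}.\tag{10}$$
Since $J$ is continuous, it suffices to prove
$$S:=\frac d{dt}\langle J(y(t)),U\rangle\ge c\|U\|_{\rm var}^2.$$

From $(2+r)\delta=2y_\nu-y_{\nu^+}-y_{\nu^+}^2/y_\nu$ we obtain
$$U_\nu\frac d{dt}\big[(2+r)\delta\big]=\tfrac12(U_\nu-U_{\nu^+})^2+(U_{\nu^+}-rU_\nu)^2+\tfrac32\big(U_\nu^2-U_{\nu^+}^2\big).$$
Distinct $b$-links end at distinct nodes, apart from dummies. So the sum of these expressions over $\mathcal T_b$ equals
$$S_b=\sum_{\nu\in\mathcal T_b}\Big[\tfrac12(U_\nu-U_{\nu^+})^2+(U_{\nu^+}-rU_\nu)^2\Big]+\tfrac32{\sum}'U_\nu^2.\tag{11}$$
Here $\sum'$ runs over the nodes of $\mathcal T_b$ at which no $b$-link ends.

The derivative of $\varphi\dot\psi-\psi\dot\varphi$ is $\varphi\ddot\psi-\psi\ddot\varphi$. Put $Y_\nu=U_\nu/y_\nu$ and $\tilde\ell=\ell(U)-\ell(y)Y_\nu$. For $r>1/2$,
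$$\ddot\varphi=\frac8{y_\nu}(U_{\nu^+}-rU_\nu)^2,\qquad
\ddot\psi=\frac34\sum_{\ell(y)>0}\frac{c_\ell\,\tilde\ell^{\,2}}{\sqrt{y_\nu\,\ell(y)}}\ge0.\tag{12}$$
In this case $\psi\le2^{-3/2}\Lambda_by_\nu$, so $\psi\ddot\varphi\le3\Lambda_b(U_{\nu^+}-rU_\nu)^2$.

Call a link *strong* if $r>3/4$. The factor $4\Lambda_b$ in (9) absorbs the negative terms, and we conclude that
$$S\ge\sum_bS_b+\sum_{\text{strong links}}\varphi\ddot\psi.\tag{13}$$

**Step 4: blocks.** Call $\nu\in\mathcal T_b$ a *$b$-anchor* unless one strong $b$-link starts at $\nu$ and another ends at $\nu$. When $r\le3/4$, the bracket in (11) is at least $c(U_\nu^2+U_{\nu^+}^2)$. Consequently
$$\sum_{b\text{-anchors }\nu}U_\nu^2\le CS_b.\tag{14}$$

Both halves of a strong $(b+1)$-link are strong $b$-links. A strong $b$-link is a half of at most one strong $(b+1)$-link. A *block* is either a strong link that is not such a half, or a single node with $y_\nu>0$ that lies on no strong link. The blocks cover all nodes with positive $y$. Every strong link arises by repeated halving from exactly one block.

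Each block $\Gamma$ contains an anchor $\nu_\Gamma$:

- A single-node block is a $0$-anchor.
- If $\Gamma$ is a $b$-link with $b<m$, one of its ends lies in $\mathcal T_{b+1}$. That end is a $(b+1)$-anchor, since otherwise $\Gamma$ would be half of a strong link.
- If $\Gamma$ is an $m$-link, the root is an $m$-anchor.

A given $b$-anchor is chosen for at most three blocks. By (13) and (14),
$$\sum_\Gamma U_{\nu_\Gamma}^2\le CS.\tag{15}$$

**Step 5: variation within a block.** Let $\Gamma$ be a block that is a $b$-link. Number its nodes $0,\dots,2^b$ and put $P=y_0$, so that $\frac34P<y_j\le P$ for all $j$. For an interval $I=[j,j']$, put
$$\pi(I)=\frac{y_j-y_{j'}}P,\qquad\Delta_I=Y_j-Y_{j'}.$$
By (10), $Y$ is constant on $I$ if $\pi(I)=0$.

A *cell* is a dyadic subinterval of $[0,2^b]$ of length at least $1$. Every cell is a strong link. A pair of cells $I\supset I'$ is *admissible* if two conditions hold:

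- their lengths are $2^i$ and $2^{i-q}$, where $i\ge1$ and $q$ is a power of two dividing $i$;
- $\pi(I')>\frac23\pi(I)$.

For such a pair, let $A$ and $B$ be the parts of $I$ to the left and right of $I'$.

For a link starting at $\nu$, the linear operation $\ell\mapsto\tilde\ell$ sends the form $y_\nu-y_\alpha$ to $y_\alpha(Y_\nu-Y_\alpha)$. For an admissible pair, the forms $\ell_1,\ell_2,\ell_3$ are positive. The forms $y_\nu-y_\alpha$, $y_\nu-y_\beta$ and $y_\nu-y_{\nu^+}$ are fixed linear combinations of them. Hence
$$\tilde\ell_1^{\,2}+\tilde\ell_2^{\,2}+\tilde\ell_3^{\,2}\ge cP^2(\Delta_A^2+\Delta_B^2).$$
Likewise, $\tilde\delta^2\ge cP^2\Delta_I^2$ for every cell $I$. On a strong link, $\varphi\ge y_\nu/4$ and $\ell(y)\le\delta$. By (12), the sum of $\varphi\ddot\psi$ over the cells of $\Gamma$ is therefore at least $cP^2\mathcal E_\Gamma$, where
$$\mathcal E_\Gamma=\sum_{I:\ \pi(I)>0}\frac{\Delta_I^2}{\sqrt{\pi(I)}}+\sum_{(I,I')\text{ admissible}}\frac{\sqrt q\,(\Delta_A^2+\Delta_B^2)}{\sqrt{\pi(I)}}.\tag{16}$$

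Let $\operatorname{var}_\Gamma(Y)^2$ be the largest sum of squared increments of $Y$ over non-overlapping intervals of $\Gamma$. We claim that
$$\operatorname{var}_\Gamma(Y)^2\le C\mathcal E_\Gamma.\tag{17}$$
To prove this, we tile an arbitrary interval by intervals occurring in (16) and intervals on which $Y$ is constant. The reciprocals of the coefficients in (16) of the tiles will have sum at most $C$. Non-overlapping intervals use different terms of (16), so the Cauchy–Schwarz inequality will give (17).

Split the interval at its integer point $j_0$ that is divisible by the highest power of two, taking $j_0=0$ if it contains $0$. The right part $[j_0,j]$, if nontrivial, is an initial segment of a cell. The left part is a final segment of a cell. We treat the right part. The left part is symmetric, with $B$ in place of $A$.

Let $I_i$ be the cell of length $2^i$ containing $[j-1,j]$. Start from an index $i$ for which $I_i$ has left end $j_0$, and repeat the following stage.

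1. If $\pi(I_i)=0$, stop. Otherwise let $i'$ be the least index with $\pi(I_{i'})>\frac23\pi(I_i)$.
2. Split the index range $[i',i]$ into dyadic ranges $[i''-q,i'']$, where $q$ is a power of two dividing $i''$, using at most two ranges of each length. Each pair $(I_{i''},I_{i''-q})$ is admissible. Take its left part $A$ as a tile, if it is nontrivial. These tiles cover the interval between the left ends of $I_i$ and $I_{i'}$.
3. If $i'=0$, take $I_0$ as the last tile and stop. Otherwise, take the left half of $I_{i'}$ as a tile if it differs from $I_{i'-1}$. Begin the next stage with $i=i'-1$.

In stage $z=0,1,\dots$, all cells involved have $\pi\le(2/3)^z$. So the reciprocal coefficients sum to at most
$$\sum_{z\ge0}\Big(\frac23\Big)^{z/2}\Big(1+2\sum_{q=1,2,4,\dots}q^{-1/2}\Big)\le C.$$
This proves (17).

Since $U_j=y_jY_j$ and $y_j$ is monotone,
$$\operatorname{var}_\Gamma(U)\le P\operatorname{var}_\Gamma(Y)+P\max_\Gamma|Y|.$$
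Also $\max_\Gamma|Y|\le|Y_{\nu_\Gamma}|+\operatorname{var}_\Gamma(Y)$. Thus
$$W_\Gamma:=\operatorname{var}_\Gamma(U)^2+\max_\Gamma U^2\le C\big(P^2\mathcal E_\Gamma+U_{\nu_\Gamma}^2\big).$$
For a single-node block, $W_\Gamma=U_{\nu_\Gamma}^2$. By (13) and (15), $\sum_\Gamma W_\Gamma\le CS$.

**Step 6: summation over regions.** Take any family of disjoint regions. Call a region *inner* if it has a bottom, and its top and bottom lie in a common block. The inner regions of one block correspond to non-overlapping intervals. So all inner regions together contribute at most $\sum_\Gamma\operatorname{var}_\Gamma(U)^2$ to $\sum_jU(E_j)^2$.

Any other region contributes at most $2U_{\rm top}^2+2U_{\rm bottom}^2$, with the second term absent if it has no bottom. A block contains at most one top of such a region. Indeed, if it contained two, disjointness would force the bottom of the upper region to lie between them, making that region inner. A block also contains at most one bottom of such a region, because the region must then contain the parent of the block's first node.

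Since $U$ vanishes outside the blocks,
$$\|U\|_{\rm var}^2\le4\sum_\Gamma W_\Gamma\le CS.$$
This proves (iii). $\square$

The space $\mathbb R^{\mathcal T}$ has dimension at least $k^T$. Property (i) allows us to reduce it to a polynomial in $T$. Set
$$k=128T^2,\qquad\theta=T^{-3},\qquad s=4T^4,\qquad\eta=\frac1{24T^5},$$
$$n=\big\lceil4\eta^{-2}\ln|\mathcal T|\big\rceil=O(T^{11}\log T).$$
There are Euclidean unit vectors $e_\nu\in\mathbb R^n$, $\nu\in\mathcal T$, with $|\langle e_\nu,e_{\nu'}\rangle|\le\eta$ for $\nu\ne\nu'$. Indeed, for normalized random sign vectors each pair fails with probability at most $2e^{-n\eta^2/2}$, and a union bound applies.

For a leaf $a$, let $a_0,\dots,a_T$ be the branch leading to it. Put
$$z_a=\sum_{l=0}^Te_{a_l},\qquad Q=\operatorname{conv}\{z_a\},\qquad p_\nu(x)=\langle e_\nu,x\rangle,$$
and define the norm
$$\|x\|^2=\frac1T\|x\|_2^2+\|p(x)\|_{(s)}^2.\tag{18}$$

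Every $x\in Q$ can be written as $\sum_\nu\xi_\nu e_\nu$, where $\xi\in\mathcal Y$ is a probability measure on the leaves. Since $\sum_\nu\xi_\nu=T+1$,
$$|p_\nu(x)-\xi_\nu|\le(T+1)\eta\le\frac1{12T^4}\le\frac\theta2.\tag{19}$$
Moreover, $\|x\|_2^2\le T+1+\eta(T+1)^2$ and $\|p(x)\|_{(s)}\le1+\sqrt s/(6T^4)$. Hence $\|x\|\le2$ on $Q$. Taking the single region $\mathcal T(\nu)$ in (18) shows that $\|e_\nu\|_*\le1$.

**Lemma 4.** *There is a continuous operator $h:Q\to\mathbb R^n$ that is $1$-strongly monotone and $C_0m$-bounded in the norm (18), where $C_0$ is an absolute constant.*

*Proof.* Put $\theta_\nu=(|\nu|+1)\theta$ and $y_\nu(x)=(p_\nu(x)-\theta_\nu)_+$. By (19),
$$0\le\xi_\nu-y_\nu\le(T+2)\theta.$$
A positive $y_\nu$ requires $\xi_\nu>\theta/2$, so $y(x)$ has at most $2(T+1)/\theta\le s$ nonzero coordinates. If some child of $\nu$ has positive $y$, then the sum of $y$ over the children of $\nu$ is at most $\xi_\nu-\theta_\nu-\theta/2\le y_\nu$. Thus $y(x)\in\mathcal Y$. Define
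$$R(x)=x-\Big(1-\frac1T\Big)\sum_\nu y_\nu(x)e_\nu,\qquad h(x)=2\sum_\nu J_\nu(y(x))\,e_\nu+16R(x).$$

*Boundedness.* By Lemma 3(ii), the first term of $h$ has dual norm at most $Cm$. Write $R(x)=\sum_\nu\zeta_\nu e_\nu$ with $\zeta=\xi-y+y/T$. Then $\|\zeta\|_1\le T+1$ and
$$\|\zeta\|_2\le\sqrt{(T+1)(T+2)\theta}+\frac{\sqrt{T+1}}T\le\frac C{\sqrt T}.$$
Consequently
$$\|R(x)\|_*^2\le T\|R(x)\|_2^2\le T\big(\|\zeta\|_2^2+\eta\|\zeta\|_1^2\big)\le C.$$

*Strong monotonicity.* Any segment in $Q$ splits into finitely many pieces on which no function $p_\nu-\theta_\nu$ changes sign. It suffices to prove the inequality for the ends $x,x'$ of one piece. The inequalities for the pieces, each divided by the length of its piece, then add up to the inequality for the segment.

Put $u=x-x'$ and $U=p(u)$. Let $\mathcal A$ be the set of nodes with $y_\nu>0$ at the midpoint of the piece. Write $U=U'+U''$, where $U'$ consists of the coordinates in $\mathcal A$. Then $y(x)-y(x')=U'$, and both $y(x)$ and $y(x')$ vanish outside $\mathcal A$. By Lemma 3(i) and (iii),
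$$\langle J(y(x))-J(y(x')),U\rangle\ge\|U'\|_{(s)}^2.\tag{20}$$

In a family of disjoint regions, each node is a top at most once and a bottom at most once. So there is a set $\mathcal B$ of at most $2s$ nodes outside $\mathcal A$ with
$$\|U''\|_{(s)}^2\le4\sum_{\nu\in\mathcal B}U_\nu^2.$$
The Gram matrix of the vectors $e_\nu$, $\nu\in\mathcal A\cup\mathcal B$, has spectral norm at most $1+3s\eta=1+\frac1{2T}$. Therefore
$$\Big(1-\frac1T\Big)\sum_{\nu\in\mathcal A\cup\mathcal B}U_\nu^2\le\Big(1-\frac1{2T}\Big)\|u\|_2^2,$$
and
$$\langle R(x)-R(x'),u\rangle=\|u\|_2^2-\Big(1-\frac1T\Big)\sum_{\nu\in\mathcal A}U_\nu^2\ge\frac{\|u\|_2^2}{2T}+\frac18\|U''\|_{(s)}^2.\tag{21}$$
Combining (20) and (21),
$$\langle h(x)-h(x'),u\rangle\ge\frac8T\|u\|_2^2+2\|U'\|_{(s)}^2+2\|U''\|_{(s)}^2\ge\|u\|^2.\qquad\square$$

We can now state the lower bound. Put $C_1=512C_0$.

**Theorem 2.** *Let $K=M^2/(\mu\varepsilon)\ge C_1$ and $T=2^{\lfloor K/C_1\rfloor}$. In some dimension $n=O(T^{11}\log T)$ there are a norm, a polytope $Q$, and a finite family of continuous, $M$-bounded, $\mu$-strongly monotone operators on $Q$ with the following property. On a uniformly random member of the family, every randomized method that makes at most $T-1$ evaluations in $Q$ returns an $\varepsilon$-solution with probability at most $1/4$.*

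*Proof.* Use the construction above with $m=\lfloor K/C_1\rfloor$, and put $\gamma=1/(8T)$. The error in (19) is at most $\gamma/4$. For a leaf $a$, define
$$v_l(x)=-p_{a_l}(x)-l\gamma,\qquad f_a(x)=\max_\lambda\Big\{\sum_{l=1}^T\lambda_lv_l(x)-\frac\gamma8\|\lambda\|_2^2\Big\},$$
where $\lambda$ ranges over probability vectors. The function $f_a$ is convex and continuously differentiable. Its gradient is $-\sum_l\lambda_le_{a_l}$, where $\lambda$ is the unique maximizer. The operator
$$g_a=\nabla f_a+\frac h{32C_0m}$$
is continuous, $2$-bounded and $(32C_0m)^{-1}$-strongly monotone.

We prove the claim for these constants and accuracy $1/4$, for which the parameter $K$ equals $C_1m$. Rescaling the norm and the operator then gives the prescribed $M$ and $\mu$. It turns the accuracy $1/4$ into $M^2/(\mu C_1m)\ge\varepsilon$.

Suppose that $x\in Q$ and $p_{a_t}(x)\le\gamma/2$. For $l>t$,
$$v_l(x)\le\frac\gamma4-(t+1)\gamma\le v_t(x)-\frac\gamma4.$$
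If the maximizer had $\lambda_l>0$, optimality would give $v_l-\frac\gamma4\lambda_l\ge v_t-\frac\gamma4\lambda_t\ge v_t-\frac\gamma4$, a contradiction. So the maximizer is supported on $\{1,\dots,t\}$.

Fix the random bits of the method. We may assume that it makes exactly $T-1$ queries $x_1,\dots,x_{T-1}$, and we denote its output by $x_T$. Run it against an auxiliary oracle that answers query $t$ with the maximization restricted to $\lambda$ supported on $\{1,\dots,t\}$. In this run, $x_t$ depends only on $a_1,\dots,a_{t-1}$.

By (19), at most $4/\gamma=32T$ children $\nu$ of $a_{t-1}$ have $p_\nu(x_t)>\gamma/2$. The node $a_t$ is uniform among $128T^2$ children. By a union bound, with probability at least $3/4$,
$$p_{a_t}(x_t)\le\gamma/2\qquad\text{for all }t=1,\dots,T.$$
On this event every auxiliary answer is the true answer, so the true run has the same output $x_T$.

On the same event, put $u=(x_T+z_a)/2$. We have $f_a(z_a)\le-1$ and
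$$f_a(u)\ge v_T(u)-\frac\gamma8\ge-\frac58-\frac\gamma2\ge-\frac{21}{32}.$$
By convexity,
$$\langle\nabla f_a(u),x_T-u\rangle=\langle\nabla f_a(u),u-z_a\rangle\ge f_a(u)-f_a(z_a)\ge\frac{11}{32}.$$
Since $\|x_T-u\|\le2$, the term containing $h$ changes this by at most $2/32$. Hence $\operatorname{Gap}(x_T)\ge9/32>1/4$. $\square$

Theorems 1 and 2 prove (2). They also show that conditions (1) cannot in general be recovered from (3) by a good choice of prox-function.

**Corollary 1.** *Take the set and the family from Theorem 2. Suppose that, for one differentiable convex prox-function on $Q$, all operators of the family satisfy (1) with constants $M'$ and $\mu'$. Then*
$$\frac{M'^2}{\mu'}>\frac{2^{\lfloor K/C_1\rfloor}}{2K}\cdot\frac{M^2}\mu.$$

*Proof.* By [1, Theorem 1], mirror descent with $T-1$ evaluations has gap at most $2M'^2/(\mu'T)$ on every member of the family. By Theorem 2, this quantity exceeds $\varepsilon=M^2/(\mu K)$. $\square$

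**Remark 3.** Both theorems give estimates for the distance to the solution. A continuous $g$ satisfying (3) has a strong solution $x_*$, and
$$\frac\mu4\|x-x_*\|^2\le\operatorname{Gap}(x)\le M\|x-x_*\|.$$
The first inequality follows by testing the gap at $(x+x_*)/2$. The second follows from $\operatorname{Gap}(x_*)\le0$. Thus Algorithm 1 reaches distance $2\sqrt{\varepsilon/\mu}$. The lower bound of Theorem 2 applies to reaching distance $\varepsilon/M$.

## 4. Complexity estimates for strongly convex-concave saddle point problems

We now show that the exponential cost disappears for the problem
$$\min_{u\in Q_1}\max_{v\in Q_2}f(u,v),\tag{22}$$
where $Q_1$ and $Q_2$ are compact and convex, and $f$ is convex in $u$ and concave in $v$. Put $Q=Q_1\times Q_2$ and
$$g(u,v)=\big(f'_u(u,v),\,-f'_v(u,v)\big),$$
where $f'_u$ is a subgradient and $f'_v$ is a supergradient. Assume that $g$ satisfies (3) for some norm on the product space. For $x=(u,v)$ and $x_0=(u_0,v_0)$ in $Q$, convexity and concavity give
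$$f(u,v_0)-f(u_0,v)\le\langle g(x),x-x_0\rangle.\tag{23}$$

Consider a $\rho$-tree of depth $T$ in $Q$ with root $x_0$, and let $d(x)$ be the left side of (23). Then $d(x_0)=0$. By (23) and Remark 1, $d\le2M^2/\mu$ on $Q$.

Let $w=(w_1,w_2)$ satisfy $x\pm w\in Q$. Strong monotonicity on the section $v=v_0$ gives
$$\begin{aligned}
&f(u+w_1,v_0)+f(u-w_1,v_0)-2f(u,v_0)\\
&\qquad=\int_0^1\big\langle f'_u(u+tw_1,v_0)-f'_u(u-tw_1,v_0),w_1\big\rangle\,dt\ \ge\ \mu\|(w_1,0)\|^2.
\end{aligned}$$
The same argument applies to $-f(u_0,\cdot)$. Therefore
$$\frac{d(x+w)+d(x-w)}2-d(x)\ge\frac\mu2\big(\|(w_1,0)\|^2+\|(0,w_2)\|^2\big)\ge\frac\mu4\|w\|^2.$$
Each step of the tree thus increases $\mathbb E\,d(X_t)$ by at least $\mu\rho^2/4$. It follows that $T\le8M^2/(\mu\rho)^2$, which equals $32K^2$ for $\rho=\varepsilon/(2M)$.

Finally, (4), (23) and Jensen's inequality bound the duality gap of the output of Algorithm 1 by $\varepsilon$. Lemma 1 gives the following result.

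**Theorem 3.** *Suppose that the operator of problem (22) is $M$-bounded and $\mu$-strongly monotone with respect to any norm. Then, after at most $32K^2+1$ evaluations, Algorithm 1 returns an $\varepsilon$-solution $(\hat u,\hat v)$ that also satisfies*
$$\max_{v\in Q_2}f(\hat u,v)-\min_{u\in Q_1}f(u,\hat v)\le\varepsilon.$$

**Remark 4.** Strongly convex minimization is the case in which the variable $v$ is absent. Algorithm 1 uses no function values and does not need to know that the operator has this structure. We do not claim that the exponent $2$ is optimal.

## 5. Conclusion

Boundedness and strong monotonicity in an arbitrary norm guarantee a dimension-free oracle complexity for variational inequalities on compact convex sets. In the worst case over norms and sets this complexity is $2^{\Theta(K)}$ for large $K=M^2/(\mu\varepsilon)$, for both deterministic and randomized methods. Under the same assumptions, minimization and saddle point problems on product sets need only $O(K^2)$ evaluations. The $O(1/N)$ rate of [1] therefore depends essentially on the prox-function: without it, the best general rate is of order $1/\log N$.

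The hard norm and polytope are specially constructed, and we make no such claim for particular standard geometries. We also leave open whether the upper bounds can be attained with polynomial work per oracle call.
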